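# Minimum Ratio Canceling with Polynomially Bounded Integer Capacities Has Worst-Case Exponent 3/2 for Flows, but 5/3 for Tensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, the worst-case number of iterations of minimum ratio canceling on networks with polynomially bounded integer capacities and unrestricted costs. Consider a network with $m$ arcs, integer bounds of magnitude at most $U$, real costs, and an integral starting point. We prove that the algorithm takes $O((m\log m)^{3/2}\log(mU))$ iterations for minimum cost flow, and $O(m^{5/3}(\log m)^{2/3}\log(mU))$ iterations for minimum cost tension. We construct instances with polynomial $U$ and exponentially large costs on which it takes $\Omega(m^{3/2})$ and $\Omega(m^{5/3})$ iterations respectively, however ties are broken. For integer costs of magnitude at most $C$ with $\log_2 C\le\sqrt m$, we also construct flow instances with $U=O(\log^2C)$ that take $m(\log C)^{1-o(1)}$ iterations. In that range the dependence on $C$ in the classical $O(m\log(mCU))$ bound is nearly best possible.

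**Keywords:** minimum ratio cycle, minimum ratio cut, iteration lower bound, minimum cost flow, minimum cost tension, induced matching.

## 1 Introduction

Wallacher's minimum ratio algorithm [17] weights each residual arc by the reciprocal of its residual capacity, and cancels a cycle with the least ratio of cost to weight. McCormick and Shioura [13] extended it, together with a relaxed version, to linear programming. For a totally unimodular system with $m$ variables, integer costs bounded by $C$, and integer bounds bounded by $U$, they proved a bound of $O(m\log(mCU))$ iterations. This covers minimum cost flow, and it gives a cut canceling algorithm for minimum cost tension. They also exhibited a planar network with irrational capacities on which the flow algorithm never stops, and used its planar dual for the tension algorithm.

The rule has been widely used since. Schulz and Weismantel [16] applied it to integer programming, and approximate minimum ratio cycles drive the almost-linear time flow algorithm of Chen et al. [3]. Dadush, Koh, Natura, and Végh [5] and Dadush, Kober, and Koh [4] obtained stronger guarantees by combining it with other kinds of steps. Less is known about the worst case of the unmodified rule, whereas for minimum mean cycle canceling [8] tight bounds go back to Radzik and Goldberg [14].

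The examples of [13] show that the capacities must appear in any iteration bound, but they leave the role of the costs open. When capacities are small, can large costs really force $m\log C$ iterations? How large can the count become as $C$ grows? Do flows and tensions behave alike, as they do in all the iteration bounds of [13]?

The closest work concerns the analogous rule on an arbitrary subset of $\{0,1\}^m$. Deza, Pokutta, and Pournin [7] gave instances with $m$ augmentations. Deza and Pokutta [6] recently proved a lower bound of $\Omega(m^{3/2})$ and a cost-free upper bound of $O(m^2\log m)$. They also proved a lower bound of $\Omega(m\sqrt{\log C})$ for $\log_2C\le m$. Their feasible set is the list of points that the algorithm is meant to visit. A network does not allow this, since pieces of different cycles combine into shortcuts.

We answer the three questions above. The table gives the worst-case number of iterations for integer bounds, an integral starting point, and unrestricted costs. The lower bounds hold for every way of breaking ties.

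| Problem | Upper bound | Lower bound |
|---|---|---|
| Flow | $O((m\log m)^{3/2}\log(mU))$ | $\Omega(m^{3/2})$, with $U=O(m^{3/2})$ |
| Tension | $O(m^{5/3}(\log m)^{2/3}\log(mU))$ | $\Omega(m^{5/3})$, with $U=O(m^{5/3})$ |

Thus, for polynomially bounded capacities, cut canceling needs polynomially more iterations in the worst case than cycle canceling. For flows we also prove a lower bound of $m(\log C)^{1-o(1)}$ when $\log_2C\le\sqrt m$. The worst case for flows with polynomially bounded capacities is therefore $\min\{m\log C,\ m^{3/2}\}$, up to a factor $m^{o(1)}$.

On unit capacity networks the rule coincides with minimum mean cycle canceling. Our upper bound gives $O(m^{3/2}\log^{5/2}m)$ iterations there, compared with the $O(m^2\log m)$ that follows from [6]. Our lower bounds use capacities larger than one, so they do not address the $0/1$ problem of [6].

Section 2 converts a run on any unimodular space into a sequence of shrinking boxes in which the costs no longer appear. Sections 3 and 4 bound such sequences for flows and for tensions, and then construct the bad instances.

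Several ingredients come from elsewhere. For the flow upper bound we use transfer matrices as in Koetter and Médard [10], degree-weighted terminals as in Andersen and Lang [1], and region growing as in Leighton and Rao [12]. Lemma 3.1 is in the spirit of the algebraic bounds on terminal cuts of Kratsch and Wahlström [11] and He, Li, and Wahlström [9]. One flow instance adapts the graphs of Ruzsa and Szemerédi [15]. Like the instances of [6], ours use geometrically decreasing costs to move zero-cost variables back and forth, and disjoint copies to reduce $C$.

## 2 Minimum Ratio Canceling and Shrinking Boxes

Let $M$ be a totally unimodular matrix with $m\ge2$ columns, and put $L=\{y\mid My=0\}$. We consider the problem

$$\text{(LPU)}\qquad\text{Minimize } c^Tx\quad\text{subject to}\quad x\in L,\quad l\le x\le u.$$

Throughout, $l$ and $u$ are finite integer vectors with entries of magnitude at most $U\ge1$, and the initial feasible solution is integral. The costs may be any real numbers.

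A *cycle* is a nonzero vector of $L$ with minimal support, scaled to have entries in $\{0,\pm1\}$. The *weight* of a vector $d$ at a feasible $x$ is

$$w_x(d)=\sum_{d_j>0}\frac{d_j}{u_j-x_j}+\sum_{d_j<0}\frac{|d_j|}{x_j-l_j}.$$

A cycle is *augmenting* if its weight is finite. Its *gain* is $-c^Td$, and its *rate* is its gain divided by its weight. It is *negative* if its gain is positive. To *cancel* it is to move along it as far as feasibility allows.

Algorithm MinRat repeatedly cancels a negative augmenting cycle of the largest rate, until there is none. We write $\mu(x)$ for that largest rate, and $\gamma(x)$ for the gap between $c^Tx$ and the optimal value.

The relaxed algorithm RMinRat works in phases. A phase that starts at $x$ has a threshold of at least $\mu(x)/2$, and cancels arbitrary cycles whose rates exceed the threshold. Our upper bounds hold for both algorithms. Since RMinRat may always choose a cycle of the largest rate, our lower bounds hold for some of its runs.

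All iterates are integral, so both algorithms terminate. We need two facts from [13, Section 2]. First, canceling a negative cycle lowers the objective by at least its rate, because the step exhausts a residual capacity and so has weight at least one. Second, a conformal decomposition of $y-x$ into cycles gives

$$c^T(x-y)\le\mu(x)\,w_x(y-x)\tag{1}$$

for all feasible $x,y$ with $x$ non-optimal.

**Lemma 2.1** *A run of* MinRat *or* RMinRat *with $I\ge1$ cancellations contains non-optimal iterates $x^1,\dots,x^h$ such that $\gamma(x^{a+1})\le\gamma(x^a)/5$ and*

$$I\le20\sum_{a=1}^h\frac{\gamma(x^a)}{\mu(x^a)}.$$

**Proof.** Regard each iteration of MinRat as a phase. Put a nonempty phase in class $i\in\mathbf Z$ if its starting gap lies in $[5^i,5^{i+1})$. Among the starting points of the phases in class $i$, choose one, $x$, with the least $\mu(x)$. These phases together lower the objective by less than $5\gamma(x)$, and each of their cancellations lowers it by at least $\mu(x)/2$. So they contain at most $10\gamma(x)/\mu(x)$ cancellations. Keep the chosen points of the even classes or of the odd classes, whichever account for more cancellations. ∎

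A *box* $B$ is a product of $m$ intervals $B_j$ with integer end points such that $0\in B_j\subseteq[-2U,2U]$. A *step* is a pair of boxes $(B,B')$, where $B'$ arises from $B$ by moving one end of one interval $B_e$ inward by $\Delta\ge1$. We describe steps that move an upper end; for a lower end, negate coordinate $e$.

The step has *depth* $D$ if it comes with vectors $y\in L\cap B$ and $\eta\in L^\perp$ such that

$$y_e=\max B_e,\qquad\eta_e\Delta=D,\qquad\eta_j(t-y_j)\le1\quad\text{for all } j\text{ and all }t\in B_j.\tag{2}$$

A positive depth is less than $m$, since $D\le\eta_ey_e=\sum_{j\ne e}\eta_j(0-y_j)\le m-1$.

A *chain* is a sequence of steps, each of depth at least one, in which the larger box of each step is contained in the smaller box of the step before it. The next lemma reduces the counting of iterations to a question about chains.

**Lemma 2.2** *For every run of* MinRat *or* RMinRat *with $I$ cancellations, there is a chain of at most $K=O(m\log m\log(2U))$ steps whose depths $D_t$ satisfy*

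$$I\le80\Big(2K+\sum_tD_t\Big).$$

**Proof.** Translate the problem so that an integral optimal solution is at the origin. The bounds then have magnitude at most $2U$. By complementary slackness there are reduced costs $\bar c$ such that $\gamma(z)=\sum_j|\bar c_j||z_j|$ for all feasible $z$.

Take the points of Lemma 2.1. Let $\rho_a(j)$ be the least member of $\{0,1,2,4,8,\dots\}$ that is at least $|x^b_j|$ for all $b\ge a$, and put $\rho_{h+1}=0$. Define nested boxes

$$Q_a=\{z\mid l\le z\le u,\ -\rho_a\le z\le\rho_a\}.$$

Since $\rho_{a+1}(j)\le2\sum_{b>a}|x^b_j|$, every $z\in L\cap Q_{a+1}$ has $\gamma(z)\le2\sum_{b>a}\gamma(x^b)\le\gamma(x^a)/2$.

Fix $a$, and put $\Phi(z)=w_{x^a}(z-x^a)=\sum_j\Phi_j(z_j)$. Each $\Phi_j$ is convex and piecewise linear with an integer breakpoint, and maps $[l_j,u_j]$ into $[0,1]$. The minimum of $\Phi$ over $L\cap Q_a$ is zero. By (1), its minimum over $L\cap Q_{a+1}$ is at least $\gamma(x^a)/(2\mu(x^a))$. Hence $I$ is at most $40$ times the sum over $a$ of these increases.

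We pass from $Q_a$ to $Q_{a+1}$ by *halvings*, each of which replaces one constraint $\pm z_e\le\rho$ with $\rho\ge1$ by $\pm z_e\le\lfloor\rho/2\rfloor$. There are $O(m\log(2U))$ halvings over all $a$.

Consider a halving of $z_e\le\rho$. Let $v(s)$ be the minimum of $\Phi$ over the points of $L$ in the current box, with this constraint replaced by $z_e\le s$. The function $v$ is convex and nonincreasing, and $v(0)\le m$. Thus $\delta(s)=v(s-1)-v(s)$ is nonincreasing on the positive integers, and $s\delta(s)\le m$.

The halving raises the minimum by the sum of $\delta(s)$ over the integers $s\in(\rho/2,\rho]$. For these $s$ we have $\rho\delta(s)<2m$. Split them into $O(\log m)$ intervals: one on which $\rho\delta(s)<1$, and one for each range $2^i\le\rho\delta(s)<2^{i+1}$ with $i\ge0$. Carry out the halving one interval at a time. Let $K$ be the number of intervals over all halvings.

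An interval of the first kind contributes at most $1$ to the increase. Consider an interval $\{s_0-\Delta+1,\dots,s_0\}$ of the second kind, and put $\lambda=\delta(s_0)>0$. It contributes at most $2\lambda\Delta$. Let $B$ and $B'$ be the boxes with $z_e\le s_0$ and $z_e\le s_0-\Delta$, and let $y$ be an integral minimizer of $\Phi$ over $L\cap B$. Since $\lambda>0$, we have $y_e=s_0$. Every integral $z\in L\cap B$ satisfies

$$\Phi(z)\ge v(z_e)\ge v(s_0)+\lambda(s_0-z_e).$$

By total unimodularity, $\Phi(z)+\lambda z_e$ has an integral minimizer over $L\cap B$, so $y$ is a minimizer. Linear programming duality now gives $\eta\in L^\perp$ such that $y$ minimizes $\Phi(z)+\lambda z_e-\eta^Tz$ over all of $B$.

For $j\ne e$ and $t\in B_j$ this implies $\eta_j(t-y_j)\le\Phi_j(t)-\Phi_j(y_j)\le1$. In coordinate $e$, comparing $y_e$ with $y_e-\Delta$ gives $D:=\eta_e\Delta\ge\lambda\Delta-1$. So the interval contributes at most $2D+2$. If $D\ge1$, then (2) holds and we put $(B,B')$ in the chain. Otherwise the contribution is at most $4$. The total increase is therefore at most $4K+2\sum_tD_t$. ∎

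Since $D_t<m$, this gives a cost-free bound that is roughly quadratic in $m$ for every unimodular space. We next show that in a network most steps of a long chain are much shallower.

## 3 The Minimum Cost Flow Problem

Let $G=(N,A)$ be a directed graph with $m$ arcs, where parallel arcs are allowed. For the minimum cost flow problem, $L$ is the space of circulations. Then $L^\perp$ is the space of *tensions*, the vectors with entry $\pi_{v'}-\pi_v$ on each arc $(v,v')$ for some potential $\pi\in\mathbf R^N$.

Identifying one node from each component changes neither space, so we may assume that $G$ is connected. We write $\deg(S)$ for the number of arc ends at nodes of $S$. Thus $\deg(N)=2m$.

### 3.1 The Upper Bound

We begin with a lemma on maximum flows. Consider a directed graph with nonnegative rational capacities $\kappa$, and nonnegative rational node weights $\omega$ of total $W$. For disjoint node sets $X$ and $Y$, let $F(X,Y)$ be the largest flow from $X$ to $Y$ in which each node $v$ of $X\cup Y$ supplies or absorbs at most $\omega(v)$. Writing $\delta^+S$ for the arcs leaving $S$, we have

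$$F(X,Y)=\min_S\big[\omega(X\setminus S)+\kappa(\delta^+S)+\omega(Y\cap S)\big].\tag{3}$$

A decrease of one capacity by $\Delta$ is *critical* if it lowers $F(X,Y)$ by $\Delta$ for some $X$ and $Y$.

**Lemma 3.1** *In any sequence of capacity decreases, the critical ones satisfy $\sum\Delta^2\le W^2$.*

**Proof.** By scaling we may assume that all data are integers. Give each node $v$ a copy of $\mathbf R^{3W}$. Call $\omega(v)$ of its coordinates *inputs*, another $\omega(v)$ *outputs*, and the rest *spare*.

Give each arc $a$ two matrices of independent variables, $\Lambda_a$ of size $3W\times\kappa(a)$ and $\Xi_a$ of size $\kappa(a)\times3W$. Let $\Gamma$ be the block matrix whose $(v',v)$ block is the sum of $\Lambda_a\Xi_a$ over the arcs $a=(v,v')$. Put $R=(\mathrm{Id}-\Gamma)^{-1}$. Let $T$ be the $W\times W$ submatrix of $R$ with output rows and input columns. Let $T_{YX}$ be its part with rows in $Y$ and columns in $X$.

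These are matrices of rational functions. Each such matrix attains its largest rank at *generic* values of the variables, meaning outside the zero set of some nonzero polynomial.

We first check that $T_{YX}$ has generic rank $F=F(X,Y)$. Decompose an integral maximum flow into $F\le W$ simple paths of value one. Give each path a private coordinate at each of its nodes: an input at its start, an output at its end, and spare coordinates in between. Use one unit of capacity on each of its arcs to copy one coordinate to the next, and set all other variables to zero. Then $\Gamma$ is nilpotent, and $T_{YX}$ contains a permutation matrix of order $F$.

Conversely, let $S$ attain (3). For a vector $\xi$ supported on the inputs of $X$, put $z=R\xi$, so that $z=\Gamma z+\xi$. Require that $\xi$ vanish outside $S$, that $\Xi_az_v=0$ for all $a=(v,v')\in\delta^+S$, and that the outputs of $z$ in $Y\cap S$ vanish. These are $F$ linear equations in $\xi$. The principal submatrix of $\mathrm{Id}-\Gamma$ outside $S$ is generically invertible, so the equations force $z=0$ outside $S$, and hence $T_{YX}\xi=0$. Thus the rank is at most $F$.

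Now let $r(\kappa)\in[0,W^2]$ be the generic rank of the Jacobian of the map from the variables to $T$. Lowering a capacity amounts to setting variables to zero, so it cannot increase $r$. It suffices to show that a critical decrease from $\kappa$ to $\kappa'$ has $r(\kappa)\ge r(\kappa')+\Delta^2$.

Write $\Gamma=\Gamma'+\Lambda\Xi$. Here $\Gamma'$ belongs to $\kappa'$, while $\Lambda$ and $\Xi$ consist of the $\Delta$ deleted columns and rows, padded with zeros. Let $X,Y$ witness that the decrease is critical. Fix generic values of all variables, and put $T_0=T'_{YX}$. Then

$$\operatorname{rank}T_{YX}=\operatorname{rank}T_0+\Delta,\qquad R-R'=R'\Lambda\Xi R=R\Lambda\Xi R'.$$

Let $P$ consist of the rows of $R'\Lambda$ at the outputs of $Y$, and $Q$ of the columns of $\Xi R'$ at the inputs of $X$. The columns of $T_{YX}$ are spanned by those of $T_0$ and the $\Delta$ columns of $P$. So the columns of $P$ are independent modulo $\operatorname{im}T_0$. The same argument for rows shows that $Q$ maps $\ker T_0$ onto $\mathbf R^\Delta$.

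Consider the Jacobian for $\kappa$ at the point obtained by resetting $\Lambda$ to zero. The variables of $\kappa'$ give a space of derivatives of dimension $r(\kappa')$. The $YX$ block of each of these derivatives maps $\ker T_0$ into $\operatorname{im}T_0$, since otherwise the rank of $T'_{YX}$ would be larger at a nearby point.

For a $\Delta\times\Delta$ matrix $Z$, moving the reset variables in the direction $\Lambda Z$ gives a derivative whose $YX$ block is $PZQ$. This maps $\ker T_0$ into $\operatorname{im}T_0$ only if $Z=0$. So these directions add $\Delta^2$ to the rank of the Jacobian. ∎

We now show that a deep step is a critical decrease for suitable node weights.

**Lemma 3.2** *If $L$ is a space of circulations, then every chain satisfies $\sum_tD_t^2=O(m^2\log^2m\,\log(mU))$.*

**Proof.** A box $B$ defines capacities $\kappa$ on a doubled graph. An arc $j=(v,v')$ with $B_j=[-\alpha,\beta]$ gives an arc $(v,v')$ of capacity $\beta$ and an arc $(v',v)$ of capacity $\alpha$. Along a chain these capacities only decrease.

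Consider a step with vectors $y$ and $\eta$, and let $\pi$ be a potential for $\eta$. The step lowers by $\Delta$ the capacity of an arc $(p,q)$ with $\pi_q-\pi_p=D/\Delta$. Let $r$ denote the residual capacities of $y$ in $B$. Since $y$ is a circulation, $\kappa(\delta^+S)=r(\delta^+S)$ for all $S$. By (2),

$$r(a)(\pi_{v'}-\pi_v)\le1\quad\text{for each arc }a=(v,v')\text{ of the doubled graph}.\tag{4}$$

Put $b=\lceil\log_2(4m)\rceil$. Let $\varphi$ be the number $2^i$, $i\in\mathbf Z$, with $4b\Delta/D<\varphi\le8b\Delta/D$. Take

$$\omega=\varphi\deg,\qquad\theta_0=\tfrac12(\pi_p+\pi_q),\qquad X=\{v\mid\pi_v<\theta_0\},\qquad Y=\{v\mid\pi_v>\theta_0\}.$$

Let $S$ attain (3). We claim that $p\in S$ and $q\notin S$.

For $\theta\ge\theta_0$ put $S_\theta=\{v\in S\mid\pi_v>\theta\}$. Removing $S_\theta$ from $S$ cannot lower the expression in (3). Hence $\varphi\deg(S_\theta)$ is at most the residual capacity from $S\setminus S_\theta$ to $S_\theta$.

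Integrate this inequality over $\theta\in[\theta_1,\theta_1+2/\varphi]$, where $\theta_1\ge\theta_0$. An arc $(v,v')$ contributes only if $v'\in S_{\theta_1}$, and only for $\pi_v\le\theta<\pi_{v'}$. By (4) it contributes at most one. Therefore

$$2\deg(S_{\theta_1+2/\varphi})\le\deg(S_{\theta_1}).$$

Since $2^b>2m$, the set $S_{\theta_0+2b/\varphi}$ is empty. Since $2b/\varphi<D/(2\Delta)$, we get $q\notin S$. The symmetric argument, adding $\{v\notin S\mid\pi_v<\theta\}$ to $S$ for $\theta\le\theta_0$, gives $p\in S$.

So $(p,q)$ leaves a minimum cut, and the step is critical for the weights $\varphi\deg$. Lemma 3.1 with $W=2m\varphi$ shows that the steps with a given value of $\varphi$ satisfy

$$\sum D^2\le(8b/\varphi)^2\sum\Delta^2\le256\,b^2m^2.$$

As $1\le D\le m$ and $1\le\Delta\le2U$, only $O(\log(mU))$ values of $\varphi$ occur. ∎

Lemmas 2.2 and 3.2, with $\sum D_t\le(K\sum D_t^2)^{1/2}$, give:

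**Theorem 3.3** *For minimum cost flow with integer bounds of magnitude at most $U$, an integral initial flow, and real costs,* MinRat *and* RMinRat *make $O((m\log m)^{3/2}\log(mU))$ cancellations.*

### 3.2 Bad Instances

A *relay* is a simple bipartite graph with sides $V_1,V_2$ whose edges are partitioned into matchings $E_1,\dots,E_h$, all of size $q$, with the following property. For each $i<h$, the nodes covered by $E_i\cup E_{i+1}$ induce $q$ disjoint two-edge paths, each with one edge in $E_i$ and one in $E_{i+1}$. We call these paths *forks*.

Given a relay and an integer $k\ge1$, put $\beta=32kh^2$ and build a network with two further nodes $s$ and $t$, as follows.

- Each edge of $E_i$ becomes a *relay arc* from $V_1$ to $V_2$, with bounds $0$ and $U_i=2k(h+1-i)$, and cost $C_i=\beta^{h-i}$.
- There are $k$ parallel *unit arcs* from $s$ to each node of $V_1$, and $k$ from each node of $V_2$ to $t$. They have bounds $0$ and $1$, and cost zero.
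- An arc $(t,s)$ has both bounds equal to $qk$, and cost zero.

The initial flow sends $k$ units through each arc of $E_1$. We show that MinRat passes this flow from each matching to the next, one unit at a time.

**Lemma 3.4** *Every run of* MinRat *on this network takes at least $(h-1)qk$ iterations.*

**Proof.** Suppose that, for some $i<h$, the only relay arcs with flow are in $E_i\cup E_{i+1}$, each fork carries $k$ units in total, and the largest flow on an arc of $E_i$ is $f\ge1$.

A *transfer* is a four-arc cycle through $s$ or $t$ that moves flow from the $E_i$ arc of a fork to its $E_{i+1}$ arc. Every fork with flow on its $E_i$ arc has an augmenting transfer, and canceling it moves exactly one unit. For a fork with flow $f$ on that arc, the rate is $C_i(1-1/\beta)/w^*$, where

$$w^*=2+\frac1f+\frac1{U_{i+1}-k+f}\le\frac72.$$

It suffices to show that every negative augmenting cycle $Z$ other than a transfer has a smaller rate. The lemma then follows by induction.

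A backward arc of $E_i$ has weight at least $1/f$. A forward arc of $E_{i+1}$ has weight at least $1/(U_{i+1}-k+f)$. Call the arcs of $E_j$ with $j\ge i+2$ *late*. A forward late arc has weight at least

$$\frac1{U_{i+2}}\ge\frac1{U_{i+1}-k+f}+\varepsilon,\qquad\text{where }\varepsilon=\frac1{4kh^2}=\frac8\beta.$$

The cycle $Z$ cannot use $(t,s)$, so it has equally many forward and backward relay arcs. Consecutive relay arcs on $Z$ alternate in direction. The pattern backward, forward, backward cannot occur, because it would give a path on four nodes inside a fork.

Hence $Z$ meets $s$ or $t$, and deleting these nodes leaves one or two segments. Each segment has at most one backward relay arc and is flanked by two unit arcs. So $Z$ has one or two backward relay arcs. It has no forward arc in $E_j$ with $j<i$, since it is negative.

Suppose that $Z$ has one backward relay arc. If that arc is in $E_{i+1}$, the rate is at most $C_i/(2\beta)$. If it is in $E_i$, then the forward arc is in some $E_j$ with $j>i$. As $Z$ is not a transfer, either this arc is late or $Z$ has two segments. In both cases the rate is less than $C_i/(w^*+\varepsilon)$.

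Suppose that $Z$ has two backward relay arcs, and hence four unit arcs. Unless both are in $E_i$, the rate is at most $C_i(1+1/\beta)/4$. If both are in $E_i$, consider the segment that leads from $s$ to $t$. Its relay arcs are forward, backward, forward. The two forward arcs meet the two ends of an arc of $E_i$, so neither is in $E_i$ and at least one is late. Thus $Z$ has weight at least $2w^*+\varepsilon$, and rate less than $C_i/(w^*+\varepsilon/2)$.

Since $\beta>15$, $w^*\le7/2$, and $w^*+\varepsilon/2<4$, each of these four bounds is less than $C_i(1-1/\beta)/w^*$. ∎

We use two relays, both with $k=g$ for a parameter $g$.

The first is $K_{g,g}$, with $q=1$ and $h=g^2$. List its edges row by row, in alternating directions, so that consecutive edges share a node. The network has $3g^2+1$ arcs and $U\le2g^3$, and it needs at least $g^3-g$ iterations.

The second has far fewer cost levels. By Behrend's theorem [2] there is a set $S\subseteq\{1,\dots,g\}$ of size $q\ge g\,2^{-O(\sqrt{\log g})}$ with no three distinct members in arithmetic progression. Let $V_1$ and $V_2$ be copies of $\{1,\dots,7g\}$, let $h=g$, and put

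$$E_i=\{(\lfloor i/2\rfloor+3\sigma,\ \lceil i/2\rceil+6\sigma)\mid\sigma\in S\}.$$

The ends of such an edge differ by $3\sigma+(i\bmod2)$. This difference determines $\sigma$ and the parity of $i$, and the left end then determines $i$. So the matchings are disjoint.

Suppose that an edge with parameter $\sigma$, from any matching, joins $\lfloor i/2\rfloor+3\sigma_1$ to $\lceil i/2\rceil+6\sigma_2$ with $\sigma_1,\sigma_2\in S$. Comparing differences gives $\sigma+\sigma_1=2\sigma_2$, so $\sigma_1=\sigma_2$. Thus each $E_i$ is an induced matching. Consecutive matchings cover the same nodes on one side, and nodes with different residues modulo $3$ on the other. Hence the graph is a relay.

Its network has at most $16g^2$ arcs, $U\le2g^2$, and costs at most $(32g^3)^g$. It needs $g^3\,2^{-O(\sqrt{\log g})}$ iterations. Given $m$ and $C$, take the largest $g$ with $(32g^3)^g\le C$, so that $g=\Theta(\log C/\log\log C)$, and use $\lfloor m/(16g^2)\rfloor$ disjoint copies. A run on the union is an interleaving of runs on the copies. We have proved:

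**Theorem 3.5**

(i) *For every sufficiently large $m$ there is a minimum cost flow instance with at most $m$ arcs, integer data, an integral initial flow, and $U=O(m^{3/2})$, on which every run of* MinRat *takes $\Omega(m^{3/2})$ iterations.*

(ii) *For every sufficiently large $C$ and every $m\ge(\log_2C)^2$, there is an instance with at most $m$ arcs, integer data, an integral initial flow, costs in $[0,C]$, and $U=O(\log^2C)$, on which every run takes at least $m\log C\cdot2^{-O(\sqrt{\log\log C})}$ iterations.*

## 4 The Minimum Cost Tension Problem

For the minimum cost tension problem, $L$ is the space of tensions of a connected graph $G$, and $L^\perp$ is its space of circulations. The cycles of $L$ correspond to *bonds*, the cuts whose two sides are both connected. Canceling a bond shifts the potentials on one of its sides.

### 4.1 The Upper Bound

Here we measure progress by how much the potential differences can still vary.

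**Lemma 4.1** *If $L$ is a space of tensions, then every chain satisfies $\sum_tD_t^3=O(m^3\log(mU))$.*

**Proof.** Let $W_B(v,v')$ be the maximum minus the minimum of $\pi_{v'}-\pi_v$ over the potentials whose tensions lie in $B$. This *width* obeys the triangle inequality, is at most $4mU$, and does not increase when $B$ shrinks. Put

$$\Psi(B)=\sum_{v,v'}\deg(v)\deg(v')\ln(1+W_B(v,v')).$$

Then $0\le\Psi\le4m^2\ln(1+4mU)$. It suffices to show that a step $(B,B')$ of depth $D$ lowers $\Psi$ by at least $D^3/(1280m)$.

Reverse arcs so that the circulation $\eta$ is nonnegative. For $j\ne e$, define the *length* of $j$ as $r_j=\max B_j-y_j$. Then $\eta_jr_j\le1$. Let $\pi^0$ be a potential for $y$. If the tension of $\pi$ lies in $B'$, then

$$\pi-\pi^0\text{ rises by at most }r_j\text{ along each }j\ne e,\text{ and falls by at least }\Delta\text{ along }e.\tag{5}$$

Decompose $\eta$ into directed cycles. Those through $e$ carry $D/\Delta$ units in total. Define the length of such a cycle as the total length of its arcs other than $e$. This is at least $\Delta$, by (5) with $\pi=0$. Call the cycle *short* if its length is at most $2m\Delta/D$. Since $\sum_{j\ne e}\eta_jr_j\le m$, the short cycles carry at least $D/(2\Delta)$ units.

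Let $Y$ be the set of arcs $j\ne e$ that lie on some short cycle in which the path from the head of $e$ to the tail of $j$ has length at most $\Delta/4$. Each short cycle has length at least $\Delta/4$ in $Y$, so

$$|Y|\ge\sum_{j\in Y}\eta_jr_j\ge\frac D{2\Delta}\cdot\frac\Delta4=\frac D8.$$

Define $X$ in the same way, using the path from the head of $j$ to the tail of $e$. Then $|X|\ge D/8$ as well.

Let $v$ be the head of an arc of $X$, and $v'$ the tail of an arc of $Y$. By (5), every $\pi$ with tension in $B'$ has $\pi_{v'}-\pi_v\le\pi^0_{v'}-\pi^0_v-\Delta/2$. Since $y\in B$, it follows that

$$W_B(v,v')\ge W_{B'}(v,v')+\Delta/2.$$

Also by (5), two nodes on the same short cycle have width at most $2m\Delta/D$ in $B'$. Each of $v$ and $v'$ shares a short cycle with the tail of $e$, so $W_{B'}(v,v')\le4m\Delta/D$.

As $m\Delta/D\ge1$, the term $\ln(1+W(v,v'))$ falls by at least $\ln(1+D/(10m))\ge D/(20m)$. The pairs $(v,v')$ have total coefficient at least $|X||Y|\ge D^2/64$ in $\Psi$. ∎

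Lemmas 2.2 and 4.1, with $\sum D_t\le K^{2/3}(\sum D_t^3)^{1/3}$, give:

**Theorem 4.2** *For minimum cost tension with integer bounds of magnitude at most $U$, an integral initial tension, and real costs,* MinRat *and* RMinRat *make $O(m^{5/3}(\log m)^{2/3}\log(mU))$ cancellations.*

### 4.2 A Bad Instance

The proof of Lemma 4.1 leaves room for the same pair of nodes to be used many times, losing a small fraction of its width each time. Our instance exploits this. We first describe a schedule of moves on a tree, and then make MinRat carry it out one unit at a time.

Fix $g\ge1$ and put $k=12g^2$. The tree has a *spine*, the path $h_0,h_1,h_2,h_3,h_4$. Leaves $p_1,\dots,p_g$ are attached to $h_1$, leaves $a_1,\dots,a_g$ to $h_2$, and leaves $q_1,\dots,q_g$ to $h_3$. Direct all edges away from $h_0$. The *height* of an edge is the potential of its head minus that of its tail, and the height of a leaf is that of its edge. Each edge also has a *thickness*, as follows.

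| Edge | Range of heights | Initial height | Thickness |
|---|---|---|---|
| to $a_j$ | $[0,2k]$ | $0$ | $2$ |
| to $p_i$ | $[0,2k]$ | $0$ | $3$ |
| to $q_i$ | $[0,2k]$ | $2k$ | $3$ |
| on the spine | $[0,10gk]$ | $0$ | $4$ |

A *move* changes the height of one edge monotonically. It comes with a *pair* of nodes $(v,v')$, whose *difference* $\pi_{v'}-\pi_v$ it increases. A *spread* consists of four moves, which raise each spine edge $(h_r,h_{r+1})$ by $5k$ with pair $(h_r,h_{r+1})$.

The schedule consists of $g$ repetitions of the following round.

**Part 1:** For each $i$, raise $p_i$ to $2k$ with pair $(h_0,p_i)$, and lower $q_i$ to $0$ with pair $(q_i,h_4)$. After the last $i$, spread.

**Part 2:** For $i=1,\dots,g$, do (a)–(d) in order. After the last $i$, spread.

- (a) For each $j$, raise $a_j$ to $k$ with pair $(p_i,a_j)$.
- (b) Lower $p_i$ to $0$ with pair $(p_i,h_2)$.
- (c) For each $j$, lower $a_j$ to $0$ with pair $(a_j,q_i)$.
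- (d) Raise $q_i$ to $2k$ with pair $(h_2,q_i)$.

Number the moves $1,\dots,T$, where $T=O(g^3)$. Let $P$ be the sum of their absolute changes in height. Then $P\ge2g^3k=24g^5$ and $P=O(g^5)$. Let $(v_t,v'_t)$ be the pair of move $t$, and let $\beta_t$ be its difference at the end of that move.

**Lemma 4.3** *For each move $t$:*

(i) *The moved edge is the unique thinnest edge on the tree path between $v_t$ and $v'_t$.*

(ii) *There are at most $k/4$ moves $s<t$ whose differences decrease during move $t$. Each such difference is at least $\beta_s+k$ throughout move $t$.*

**Proof.** Claim (i) can be read off from the list of pairs.

For (ii), note that the second node of every pair lies strictly further along the spine than the first. So spine moves decrease no difference. A leaf move affects only the pairs containing that leaf, and these belong to at most $3g^2=k/4$ moves.

If a spread occurs between moves $s$ and $t$, then the difference of $s$ has gained at least $5k$ from the spine and lost at most $4k$ from its leaves. Otherwise the two moves lie in the same part of the same round. In Part 1, no move decreases the difference of an earlier move of that part. In Part 2 there are two cases.

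- Lowering $a_j$ decreases the differences of earlier pairs $(p_i,a_j)$. Since move $s$, the leaf $p_i$ has fallen by $2k$, while $a_j$ has fallen by at most $k$.
- Raising $a_j$ decreases the differences of earlier pairs $(a_j,q_i)$. Since move $s$, the leaf $q_i$ has risen by $2k$, while $a_j$ has risen by at most $k$. ∎

We now build the network. Replace each tree edge with range $[0,r]$ and thickness $\theta$ by a directed path of $r$ *links*. Each link consists of $\theta$ parallel arcs with bounds $0$ and $1$ and cost zero.

Put $R=2P+4T$. For each move $t$, add a node $z_t$ and two arcs:

- an arc $(v_t,z_t)$ with bounds $\beta_t$ and $\beta_t+R$, and cost zero;
- an arc $(v'_t,z_t)$ with bounds $0$ and $R$, and cost $32^{T-t}$.

Write the tensions of these arcs as $\beta_t+\sigma_t$ and $d_t$. We call $\sigma_t\ge0$ the *surplus* and $d_t\ge0$ the *debt* of move $t$. They satisfy

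$$\pi_{v'_t}-\pi_{v_t}=\beta_t+\sigma_t-d_t.\tag{6}$$

Initially the edges have their initial heights, and each $z_t$ is as low as possible. Then all surpluses and debts are at most $P$. The network has $O(gk+T)=O(g^3)$ arcs, and $U=O(g^5)$.

**Lemma 4.4** *Every run of* MinRat *on this network takes at least $P$ iterations.*

**Proof.** Say that the run is in *stage* $t$ if $d_1=\dots=d_{t-1}=0$, $d_t>0$, and the heights are those of the schedule at some moment of move $t$, possibly its beginning or end. The run starts in stage 1.

We prove by induction that in stage $t$ a negative augmenting bond exists, and that each iteration either lowers a single node $z_s$ with $s\ge t$, or advances move $t$ by one unit. Lowering $z_s$ decreases both $\sigma_s$ and $d_s$, and an advance changes each surplus and debt by at most one. So we may assume that they are all at most $2P$. Increasing any of them then has weight at most $1/(4T)$.

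Put $c=32^{T-t}$ and $\varepsilon=1/31$. The debts $d_s$ with $s>t$ have total unit cost less than $\varepsilon c$. The debts with $s<t$ cannot decrease, and each has unit cost at least $32c$, so no negative augmenting bond increases them. Let $\theta$ be the thickness of the edge of move $t$, and put $w=\theta+1/d_t\le5$. Negative augmenting bonds are of three types.

1. *The bond cuts no link.* Then it lowers a single node $z_s$ with $s\ge t$.
2. *It cuts a link, but does not decrease $d_t$.* Then its rate is at most $\varepsilon c/2$.
3. *It cuts a link and decreases $d_t$.* Both sides are connected, so $z_t$ lies on the side of $v_t$, and the bond separates $v_t$ from $v'_t$. Its gain is at most $(1+\varepsilon)c$. By Lemma 4.3 (i), its weight is at least $w$. Its weight is at least $w+1$ unless it cuts exactly one link and that link lies on the edge of move $t$.

Suppose first that $\sigma_t>0$. Lowering $z_t$ has rate at least $c/(1+1/d_t)$. This exceeds both $\varepsilon c/2$ and $(1+\varepsilon)c/(2+1/d_t)$. So MinRat chooses a bond of type 1.

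Now suppose that $\sigma_t=0$. By (6), move $t$ is unfinished, so some link on its edge can move in the required direction. Split the subdivided tree at this link, and extend the split to a bond as follows.

- Put $z_t$ with $v_t$, so that $d_t$ decreases.
- For $s<t$, put $z_s$ with $v'_s$, so that $d_s$ stays zero.
- For $s>t$, put $z_s$ with one of its two neighbors in such a way that neither $\sigma_s$ nor $d_s$ decreases.

The surpluses and debts that increase have total weight at most $1/4$. By Lemma 4.3 (ii), at most $k/4$ surpluses decrease, and each is at least $k$. Their total weight is also at most $1/4$. So this bond is augmenting, and its rate is at least $(1-\varepsilon)c/(w+1/2)$. For $w\le5$ we have

$$\frac{1-\varepsilon}{w+1/2}>\frac{1+\varepsilon}{w+1}>\frac\varepsilon2.$$

Hence MinRat chooses either a bond of type 1, or a bond of type 3 whose only link lies on the edge of move $t$. The latter has residual capacity exactly one, and advances the move by one unit.

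When $d_t$ reaches zero, (6) shows that move $t$ is complete. If $t<T$, it also shows that $d_{t+1}>0$, so stage $t+1$ begins. The run is finite and cannot stop within a stage. It therefore makes all $P$ advances. ∎

Taking $g=\Theta(m^{1/3})$ gives:

**Theorem 4.5** *For every sufficiently large $m$ there is a minimum cost tension instance with at most $m$ arcs, integer data, an integral initial tension, $U=O(m^{5/3})$, and costs $2^{O(m)}$, on which every run of* MinRat *takes $\Omega(m^{5/3})$ iterations.*

The tensions of a planar graph are the circulations of its dual, so Theorem 3.3 applies to them. Thus no planar family with polynomially bounded integer capacities can attain the bound of Theorem 4.5. The planar duality used in [13] carries non-termination from flows to tensions, but it cannot produce this worst case.

We leave open the exact logarithmic factors, and whether any unimodular space has an exponent larger than $5/3$.
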